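# Rate Double Robustness from Black-Box Convex Fits: A Sharp Trade-Off between Rounds and Bias for Censored Survival Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** The usual censoring adjustments that keep a loss convex have first-order bias, whereas the doubly robust adjustment is generally not convex. We determine how much robustness can be recovered by $k$ successive rounds of convex fits. We consider bounded times and predictions, a convex prediction class, and working models fitted on separate data, with positivity for the working censoring model. Let $\epsilon_F$ and $\epsilon_G$ be the root mean square Hellinger errors of the two working models. For every differentiable convex Lipschitz loss, we give a boosting procedure whose excess risk is at most a constant times a sampling term plus
$$\epsilon_F\epsilon_G+\min(\epsilon_F,\epsilon_G)^{2-2^{1-k}}.$$
For the Huber loss with threshold below one third of the range, this rate is minimax optimal among procedures that access the class only through polynomially many convex fits per round and return a convex combination of them. In this model, $\log_2\log n+O(1)$ rounds are necessary and sufficient to tolerate errors of order $(\log n/n)^{1/4}$ in both working models. For smooth strongly convex losses, with fourth-moment Hellinger errors, the same bias is minimax optimal for estimating the best predictor, with no restriction on the output, unless the doubly robust loss is always convex.

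*Key words and phrases:* Adjusted loss functions, boosting, convexity, double robustness, minimax rates, oracle complexity, right-censoring.

## 1. Introduction

Boosting improves a learning algorithm by calling it repeatedly on modified versions of the data (Schapire (1990); Freund (1995)). For a censored response, the loss must be modified even before the first call. Hothorn et al. (2006) do this by inverse weighting. Chen and Yi (2024) place three adjustments of a general convex loss in one boosting framework: the *Buckley–James-type* (BJ), *inverse-censoring probability weighted* (ICPW), and *augmented inverse-censoring probability weighted* (AICPW) losses. Bian, Yi and He (2026) pursue this approach for interval-censored data.

The BJ loss relies on a working survival model and the ICPW loss on a working censoring model. Each is convex, and each has bias of first order in the error of its model. The AICPW loss (Rubin and van der Laan (2007)) uses both models, and its bias is of the order of the product of their errors. This property is called *rate double robustness*.

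However, the AICPW loss subtracts one convex function from another. This is harmless for the squared loss, where it amounts to changing the response (Steingrimsson, Diao and Strawderman (2019)). For the absolute and Huber losses, the other two considered by Chen and Yi (2024), it can destroy convexity. The same difficulty keeps doubly robust losses out of standard software in causal inference (van der Laan, Carone and Luedtke (2024)).

We therefore ask whether convex fits can be boosted to rate double robustness, and how many rounds this takes. We make three contributions, for bounded predictions from a convex class and under positivity of the working censoring model. First, we construct a procedure whose bias after $k$ rounds is at most of order
$$B_k=\epsilon_F\epsilon_G+\epsilon^{\,2-2^{1-k}},\qquad \epsilon=\min(\epsilon_F,\epsilon_G). \tag{1.1}$$
This holds for every differentiable convex Lipschitz loss, without curvature, and with covariate-dependent censoring. Second, for the Huber loss with a moderate threshold, we show that (1.1) cannot be improved by any procedure that calls a black-box solver and averages its answers. This remains so even if the procedure designs arbitrary convex losses and fits many of them in parallel. Finally, for smooth strongly convex losses and fourth-moment errors, we prove a dichotomy that covers arbitrary outputs. Either the AICPW loss is always convex and one fit suffices, or (1.1) is again optimal and no fixed number of rounds suffices.

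Our work is closest to the following. Foster and Syrgkanis (2023) obtain second-order bounds, given an algorithm that minimizes the orthogonal loss, which here is nonconvex. Van der Laan, Carone and Luedtke (2024) restore convexity for a family of strongly convex risks by adjusting the outcome model on a sieve. Yu et al. (2025) analyze stochastic gradient steps for smooth, strongly convex, finite-dimensional risks. Kallus, Mao and Uehara (2024) evaluate the augmentation at a pilot estimate of a finite-dimensional parameter. Our excess risk bound needs no strong convexity, sieve, or finite dimension. To our knowledge, the dependence of the optimal bias on the number of convex rounds has not been determined before.

Several of our tools are borrowed. The update has the form of the surrogate losses used in distributed learning (Shamir, Srebro and Zhang (2014); Jordan, Lee and Yang (2019)), and its analysis uses the three-point identity of Chen and Teboulle (1993). Random-sign lower bounds for the product term follow Robins et al. (2009) and Balakrishnan, Kennedy and Wasserman (2023). Constructions that reveal one layer per round are familiar from parallel optimization (Nemirovski (1994)), and similar exponents occur in batched bandits (Perchet et al. (2016)). The new ingredient in our lower bound is a direction that lowers the true risk but that no convex adjusted loss can detect until the preceding layer is known.

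Section 2 gives the framework, and Section 3 studies the three adjustments. Section 4 presents the procedure, Section 5 states the main results, and Section 6 discusses their scope. Complete proofs follow in the Supplementary Material.

## 2. Notation and Framework

### 2.1. Survival data and objective

Let $X$ be a covariate vector, $T$ a survival time, and $C$ a censoring time, with $T$ and $C$ independent given $X$. We rescale the study period to $[0,1]$ and truncate both times at its end, so that $T\in(0,1]$ and $C\in[0,1]$. We observe $n$ independent copies $O_i$ of $O=(X,Y,\Delta)$, where $Y=\min(T,C)$ and $\Delta=\mathbb I(T\le C)$. Write $P$ for expectation over $(X,T)$, $\mathbb P_n$ for the sample average, and $\|\cdot\|_p$ for the $L_p$-norm under the law of $X$.

Let $\mathcal F$ be a class of functions of $x$ with values in $[0,1]$, and let $L(t,a)$ be a bounded loss with derivative $\psi(t,a)=\partial L(t,a)/\partial a$. Put $L_f(x,t)=L\{t,f(x)\}$ and $\psi_f(x,t)=\psi\{t,f(x)\}$. The risk, the target, and the excess risk are
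$$R(f)=PL_f,\qquad f_0\in\operatorname*{argmin}_{f\in\mathcal F}R(f),\qquad \mathcal E(f)=R(f)-R(f_0).$$
We do not assume that $\mathcal F$ contains the unconstrained minimizer. Its Rademacher complexity is $\mathfrak R_n(\mathcal F)=E\sup_{f\in\mathcal F}|n^{-1}\sum_i\varepsilon_if(X_i)|$, where the $\varepsilon_i$ are independent uniform signs.

Let $F_0(\cdot|x)$ and $G_0(\cdot|x)$ be the conditional laws of $T$ and $C$, regarded as measures. Let $F$ and $G$ be working versions. They are treated as fixed, which covers models fitted on an independent sample. For finite measures, let $H^2(\nu_1,\nu_2)=\int(\sqrt{d\nu_1}-\sqrt{d\nu_2})^2$. Put $H_F(x)=H\{F(\cdot|x),F_0(\cdot|x)\}$, and define $H_G(x)$ likewise.

### 2.2. Convex fits and rounds

In a *convex fit*, the user supplies continuous convex functions $\phi_1,\ldots,\phi_n$ on $[0,1]$, and a solver returns an exact minimizer over $\mathcal F$ of
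$$\sum_{i=1}^n\phi_i\{f(X_i)\}.$$
Nonnegative weighting, imputation, pseudo-responses, and least squares fits to gradients are all special cases.

A *$(k,Q)$-procedure* makes $k$ rounds of at most $Q$ convex fits each. The functions $\phi_i$ may depend in any way on the data, the working models, auxiliary randomization, and the functions returned in earlier rounds. Computation is unrestricted, but the procedure has no other access to $\mathcal F$. It is *proper* if its output is a convex combination of the returned functions.

### 2.3. Loss functions and conditions

We use the following conditions, and take suprema and selections of minimizers to be measurable.

- **(C1)** Each $L(t,\cdot)$ is convex and continuously differentiable on $[0,1]$, and $|\psi|\le1$.
- **(C2)** $G(\{1\}|x)\ge g$ for all $x$, where $0<g<1$.
- **(C3)** $\mathcal F$ is convex, contains a risk minimizer, and has a closed restriction to every finite set.
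- **(C4)** There are $0<\mu\le\beta$ such that $\mu\le\{\psi(t,a)-\psi(t,a')\}/(a-a')\le\beta$ for all $t$ and $a\ne a'$. Moreover, $\psi$ is not free of $t$.
- **(E$_q$)** $\|H_F\|_{2q}\le\epsilon_F$ and $\|H_G\|_{2q}\le\epsilon_G$, where $q\in\{1,2\}$ and $\epsilon_F,\epsilon_G\in[0,2]$.

Conditions (C1)–(C3) are assumed throughout, and the others only where stated. The Huber loss with threshold $\eta>0$ equals $(t-a)^2/(2\eta)$ if $|t-a|\le\eta$, and $|t-a|-\eta/2$ otherwise. It satisfies (C1). The squared loss $(t-a)^2/2$ and the expectile loss $|\pi-\mathbb I(t<a)|(t-a)^2/2$, with $0<\pi<1$, also satisfy (C4).

## 3. Adjusted Loss Functions

### 3.1. Adjustment strategies

We regard each adjustment as a linear operator on bounded functions $u(x,t)$, and suppress $x$. Let $m_u(y)$ be the mean of $u(T)$ given $T>y$ under $F$, with $m_u(y)=u(1)$ if $F((y,1])=0$. Let $w(y)=1/G([y,1])$, and let $\nu$ be the measure on $[0,1)$ with $\nu([0,y))=w(y)-1$. The BJ (Buckley and James (1979)), ICPW, and AICPW adjustments are, respectively,
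$$\begin{aligned}
\mathsf Bu&=\Delta u(Y)+(1-\Delta)m_u(Y),\\
\mathsf Iu&=\Delta w(Y)u(Y),\\
\mathsf Au&=w(Y)\,\mathsf Bu-\int_{[0,Y)}m_u(y)\,\nu(dy).
\end{aligned}\tag{3.1}$$
Each integrates $u$ against a signed measure of total variation at most $2/g$, and commutes with multiplication by functions of $x$. For $\mathsf B$ and $\mathsf I$ the measure is nonnegative, so these two preserve convexity.

### 3.2. Properties of the adjusted loss functions

**Proposition 1.** *Fix $x$, and let $u$ be bounded.*

*(a) $\left|E(\mathsf Au\mid X=x)-\int u\,dF_0\right|\le16g^{-1}H_F(x)H_G(x)\sup_t|u(x,t)|$.*

*(b) For $\mathsf W\in\{\mathsf B,\mathsf I\}$, there is a nonnegative measure $F_{\mathsf W}$ of mass at most $1/g$, free of $u$, such that $E(\mathsf Wu\mid X=x)=\int u\,dF_{\mathsf W}$. Moreover,*
$$H(F_{\mathsf B},F_0)\le2H_F(x),\qquad H(F_{\mathsf I},F_0)\le H_G(x)/g.$$

Part (a) is a Hellinger form of the familiar product bound. The next result says when that bound comes with convexity.

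**Proposition 2.** *The function $a\mapsto\mathsf AL(\cdot,a)$ is convex for all observations and all working models satisfying (C2) if and only if*
$$L(t,\cdot)-(1-g)L(t',\cdot)\ \text{ is convex for all }t,t'\in(0,1]. \tag{3.2}$$

The squared loss satisfies (3.2) for every $g$, whereas the Huber loss with $\eta<1$ satisfies it for none. The expectile loss satisfies it exactly when $\min(\pi,1-\pi)\ge(1-g)\max(\pi,1-\pi)$.

## 4. Doubly Robust Boosting with Convex Losses

### 4.1. Boosting estimation procedure

At each round, we add a linear term to the BJ or ICPW loss so that its slope at the previous fit equals the AICPW slope. A linear term does not affect convexity.

**Algorithm 1.**

1. For each $\mathsf W\in\{\mathsf B,\mathsf I\}$, set $\psi^{(0)}=0$. For $m=0,\ldots,k-1$, compute
$$f^{(m+1)}\in\operatorname*{argmin}_{f\in\mathcal F}\ \mathbb P_n\big[\mathsf WL_f+f\cdot(\mathsf A-\mathsf W)\psi^{(m)}\big],\qquad \psi^{(m+1)}=\psi_{f^{(m+1)}}. \tag{4.1}$$
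2. Of the two resulting functions $f^{(k)}$, let $\widehat f_k$ be the one with the smaller value of $\widehat R(f)=\mathbb P_n\mathsf AL_f$.

This is a proper $(k,2)$-procedure. Its first round consists of the ordinary BJ and ICPW fits. The nonconvex criterion $\widehat R$ is evaluated twice and is never minimized over $\mathcal F$.

### 4.2. Implementation remarks

The algorithm uses the same sample in every round, has no step size, and does not need $\epsilon_F$ or $\epsilon_G$. If $n\ge3$ and $k\ge1+\log_2\log n$, then considering $\epsilon\ge1/n$ and $\epsilon<1/n$ separately gives $B_k\le4\epsilon_F\epsilon_G+1/n$. Five rounds thus suffice for $n\le10^6$.

When $\mathcal F$ is the convex hull of a set of base learners, (4.1) can itself be solved by gradient boosting. Stopping that inner run when the first-order condition (S.2) holds up to $\zeta$ adds only a multiple of $\zeta$ to the bound in Theorem 1.

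## 5. Theoretical Results

### 5.1. Convergence of the algorithm

For $0<r\le1$, define the sampling error
$$\Omega_n(r)=\max_{\mathsf V\in\{\mathsf A,\mathsf B,\mathsf I\}}\ \sup_{f,f'\in\mathcal F,\ \|f-f_0\|_2\le r}\big|(\mathbb P_n-E)\,\mathsf V\{\psi_{f'}\cdot(f-f_0)\}\big|.$$

**Theorem 1.** *Under (C1)–(C3) and (E$_1$), there is a constant $K$ depending only on $g$ such that, for every $k\ge1$,*
$$R(\widehat f_k)-R(f_0)\le K\{\Omega_n(1)+B_k\}.$$

**Theorem 2.** *Assume (C1)–(C3) and (E$_2$). Suppose that each $\psi(t,\cdot)$ is $\beta$-Lipschitz and that $\mathcal E(f)\ge\mu\|f-f_0\|_2^2/2$ on $\mathcal F$ for some $\mu>0$; both follow from (C4). Then there is a constant $K$ depending only on $(g,\mu,\beta)$ such that, for every $k\ge1$ and $0<r\le1$,*
$$\|\widehat f_k-f_0\|_2\le K\{r+\Omega_n(r)/r+B_k\}.$$

Standard empirical process bounds control the sampling terms.

**Lemma 1.** *(a) If each $\psi(t,\cdot)$ is $\beta$-Lipschitz, then $E\Omega_n(1)\le K\{\mathfrak R_n(\mathcal F)+n^{-1/2}\}$, where $K$ depends only on $(g,\beta)$.*

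*(b) If $\mathcal F$ lies in a linear space of dimension $d\ge1$, then, with $K$ depending only on $g$,*
$$E\Omega_n(r)\le K\left\{r\sqrt{\frac{d\log(e/r)}{n}}+\frac{d\log(e/r)}{n}\right\}.$$

For the Huber loss and the convex hull of $N$ base learners, the expected excess risk is therefore $O(\sqrt{\log(2N)/n}+B_k)$. For a $d$-dimensional class with $d\le n$, such as bounded additive splines, it is $O(\sqrt{d/n}+B_k)$. This last constant does not depend on the smoothness of the loss. The bound therefore also covers the absolute and quantile losses, after smoothing them with uniform error $n^{-1/2}$. Under the conditions of Theorem 2, the expected estimation error for such a class is $O(\sqrt{d\log n/n}+B_k)$.

### 5.2. Minimax optimality

An *instance* consists of a data law, working models, a class $\mathcal F$, and the solver's rule for breaking ties. Let $\mathcal P_q$ be the set of instances satisfying (C2), (C3), (E$_q$), and $\mathfrak R_n(\mathcal F)\le\omega$. Define
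$$\mathfrak M_1=\inf_{\text{proper }(k,Q)\text{-procedures}}\ \sup_{\mathcal P_1}E\{R(\widehat f)-R(f_0)\},\qquad
\mathfrak M_2=\inf_{(k,Q)\text{-procedures}}\ \sup_{\mathcal P_2}E\|\widehat f-f_0\|_2.$$

**Theorem 3.** *Let $k\ge1$, $Q\ge2$, and $K_0\sqrt{\log(kQ)/n}\le\omega\le1$, where $K_0$ is a universal constant. The following hold, with constants in $\asymp$ depending only on $L$ and $g$.*

*(a) For the Huber loss with $0<\eta<1/3$,*
$$\mathfrak M_1\asymp\omega+\epsilon_F\epsilon_G+\min(\epsilon_F,\epsilon_G)^{2-2^{1-k}}.$$

*(b) For every loss that satisfies (C1) and (C4) and violates (3.2),*
$$\mathfrak M_2\asymp\sqrt\omega+\epsilon_F\epsilon_G+\min(\epsilon_F,\epsilon_G)^{2-2^{1-k}}.$$

*(c) For every loss that satisfies (C1), (C4), and (3.2), $\mathfrak M_2\asymp\sqrt\omega+\epsilon_F\epsilon_G$.*

*Algorithm 1 attains the rates in (a) and (b), and a single AICPW fit attains the rate in (c).*

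With $k=1$, parts (a) and (b) show that, for these losses, no convex adjustment built from the data and working models alone is rate doubly robust. With $\epsilon_F=\epsilon_G=\epsilon$, successive rounds give the optimal biases
$$\epsilon,\quad\epsilon^{3/2},\quad\epsilon^{7/4},\quad\epsilon^{15/8},\quad\ldots.$$
Within the range of the theorem, extra parallel fits do not change these orders. Because the constants are free of $k$, we can also read off the number of rounds needed.

**Corollary 1.** *In Theorem 3(a), let $2\le Q_n$ and $k_nQ_n\le n^{A}$ for a fixed $A>0$. Take $\omega=K_0\sqrt{A\log n/n}$ and $\epsilon_F=\epsilon_G=\sqrt\omega$. Then $\mathfrak M_1=O(\omega)$ if and only if*
$$k_n\ge\log_2\log n-O(1).$$

Indeed, $\mathfrak M_1/\omega\asymp\omega^{-2^{-k_n}}$ in this setting. With only $k=1,2,3,4$ rounds, equally accurate working models must instead converge at rates $n^{-1/2}$, $n^{-1/3}$, $n^{-2/7}$, and $n^{-4/15}$, respectively, up to logarithmic factors. The familiar $n^{-1/4}$ requirement is the limit of this sequence.

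## 6. Discussion

The three adjustments have complementary roles. The BJ and ICPW losses supply convexity, and the AICPW loss supplies the slope. Theorem 3 shows that, under black-box access, combining them requires repeated fitting for the losses in parts (a) and (b).

Our hard instances censor either at time zero or not at all. Theorem 3 therefore holds also for responses that are missing at random.

The lower bounds have a definite scope. They do not apply to methods that use the structure of $\mathcal F$ directly, such as sieve adjustments. Part (a) does not cover improper outputs. The hard classes are misspecified, and they allow a limited amount of fitting at individual points, which we use to handle exact solvers. Particular classes may need fewer rounds. Finally, we have not treated working models fitted on the same sample, and we report no numerical experiments.

## Supplementary Material

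Below, $K$ and $c$ are positive constants that may change from line to line. Write $|\cdot|_{\rm TV}$ for the total variation norm, so that $|\nu_1-\nu_2|_{\rm TV}\le2H(\nu_1,\nu_2)$ for probability measures.

### S1. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** (a) Let $u^y=u(T)$ if $T\le y$, and $u^y=m_u(y)$ otherwise. Checking the two values of $\Delta$ gives
$$\mathsf Au=w(C)u^C-\int_{[0,C)}u^y\,\nu(dy).$$
Put
$$b(y)=Eu^y-\int u\,dF_0=\int_{(y,1]}\{m_u(y)-u(t)\}(F_0-F)(dt).$$
Then $b(1)=0$ and $|b|\le2\sup|u|\,|F-F_0|_{\rm TV}$. By conditional independence, the bias of $\mathsf Au$ equals $\int\Xi\,dG_0$, where $\Xi(y)=w(y)b(y)-\int_{[0,y)}b\,d\nu$.

On $[0,1)$ we have $G((y,1])\,\nu(dy)=w(y)\,G(dy)$, so Fubini's theorem gives $\int\Xi\,dG=0$. Since $|\Xi|\le2\sup|b|/g$, the absolute bias is at most $4g^{-1}\sup|u|\,|F-F_0|_{\rm TV}|G-G_0|_{\rm TV}$. This proves (a).

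(b) The measure $F_{\mathsf I}$ has density $G_0([t,1])/G([t,1])$ with respect to $F_0$. This density, and hence its square root, is within $H_G/g$ of one.

The measure $F_{\mathsf B}$ is the $G_0$-mixture over $y$ of measures $F_0^y$. Here $F_0^y$ agrees with $F_0$ on $(0,y]$, and distributes the remaining mass according to $F$ given $T>y$. Let $\varphi$ and $\varphi_0$ be the square-root densities of $F$ and $F_0$ restricted to $(y,1]$, with $L_2$-norms taken under a dominating measure. If $\varphi\ne0$, then
$$H(F_0^y,F_0)=\left\|\frac{\|\varphi_0\|}{\|\varphi\|}\varphi-\varphi_0\right\|\le2\|\varphi-\varphi_0\|\le2H_F.$$
If $\varphi=0$, the distance is at most $2\|\varphi_0\|\le2H_F$. Convexity of $H^2$ completes the proof. ∎

**Proof of Proposition 2.** By (3.1), $\mathsf AL=w(Y)[L_1-\{1-1/w(Y)\}L_2]$, where $L_1$ and $L_2$ are mixtures of the functions $L(t,\cdot)$. Since $0\le1-1/w(Y)\le1-g$, condition (3.2) is sufficient.

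Conversely, let $F$ be the point mass at $t'$, and let $G$ put mass $1-g$ at zero and $g$ at one. An uncensored observation at $t$ then has adjusted loss $\{L(t,\cdot)-(1-g)L(t',\cdot)\}/g$. ∎

### S2. Proof of Lemma 1

Sampling from the signed measure that defines $\mathsf V$ gives a pair $(W,T')$ with $|W|\le2/g$ and $E\{Wu(X,T')\mid O\}=\mathsf Vu$ for all $u$. By Jensen's inequality, it suffices to bound the empirical process indexed by the functions
$$W\,\psi\{T',f'(X)\}\,(f-f_0)(X).$$

(a) We symmetrize and use the contraction principle (Ledoux and Talagrand (1991, Thm. 4.12)). It states that coordinatewise 1-Lipschitz maps vanishing at zero increase an absolute Rademacher average by at most a factor of two. Apply it first to remove $W$, then to the squares in the identity $4uv=(u+v)^2-(u-v)^2$, and finally to $\psi(T',\cdot)-\psi(T',0)$. The fixed functions $f_0$ and $\psi(T',0)$ contribute $Kn^{-1/2}$.

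(b) Each $\psi(t,\cdot)$ is continuous and nondecreasing. Hence $\psi\{t,f'(x)\}>y$ if and only if $f'(x)>\chi(t,y)$, for a fixed function $\chi$. Both $\{\psi_{f'}\}$ and $\{f-f_0\}$ are therefore VC-subgraph classes of dimension $O(d)$. Their product has $L_2$ covering numbers at most $(K/\tau)^{Kd}$ at radius $\tau\le1$, under every probability measure (van der Vaart and Wellner (1996, Lemma 2.6.15 and Thm. 2.6.7)).

Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014) applies to a class bounded by one, with covering numbers at most $(A/\tau)^v$ for $A\ge e$ and $v\ge1$, and second moments at most $r^2\le1$. It bounds the expected supremum of $|\mathbb P_n-E|$ by $K\{r\sqrt{v\log(A/r)/n}+v\log(A/r)/n\}$. Apply it after multiplying our functions by $g/2$. ∎

### S3. Proofs of Theorems 1 and 2

We use an elementary recursion. If $y_0=1$ and $0\le y_{m+1}\le u+v\sqrt{y_m}$ with $u,v\ge0$, then
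$$y_k\le\max\{2u,\ 4v^2,\ (2v)^{2-2^{1-k}}\}. \tag{S.1}$$
This follows by induction from $y_{m+1}\le\max(2u,2v\sqrt{y_m})$.

Consider the run with $\mathsf W=\mathsf B$ if $\epsilon_F\le\epsilon_G$, and with $\mathsf W=\mathsf I$ otherwise. Define the measure $\bar P$ by $\bar Pu=E\,\mathsf Wu$. For $h\in\mathcal F$, put
$$U=(\psi^{(m+1)}-\psi^{(m)})(f^{(m+1)}-h).$$
The first-order condition for (4.1) is
$$\mathbb P_n\big[\mathsf A\{\psi^{(m)}(f^{(m+1)}-h)\}+\mathsf WU\big]\le0. \tag{S.2}$$
Let $\mathrm{err}$ be the absolute change in its left side when $\mathbb P_n\mathsf A$ is replaced by $P$ and $\mathbb P_n\mathsf W$ by $\bar P$. Define
$$d(h,f)=L_h-L_f-\psi_f(h-f)\ge0,\qquad D(h,f)=Pd(h,f).$$
Then (S.2) gives
$$R(f^{(m+1)})-R(h)+D(h,f^{(m+1)})=P\psi^{(m+1)}(f^{(m+1)}-h)\le\mathrm{err}+(P-\bar P)U. \tag{S.3}$$

**Proof of Theorem 1.** By Proposition 1(a),
$$\mathrm{err}\le S:=6\Omega_n(1)+16\epsilon_F\epsilon_G/g.$$
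By Proposition 1(b), $H(P,\bar P)\le\kappa:=2\epsilon/g$. For densities $p$ and $\bar p$, we have $p-\bar p=2\sqrt p(\sqrt p-\sqrt{\bar p})-(\sqrt p-\sqrt{\bar p})^2$. Therefore
$$|(P-\bar P)U|\le2\kappa(PU^2)^{1/2}+\kappa^2\sup|U|. \tag{S.4}$$

Set $\Gamma_0=1$ and, for $m\ge1$,
$$\Gamma_m=\sup_{h\in\mathcal F}\left\{R(f^{(m)})-R(h)+\tfrac12D(h,f^{(m)})\right\}.$$
For $m\ge1$, this definition implies
$$\mathcal E(f^{(m)})\le\Gamma_m,\qquad D(h,f^{(m)})\le2\Gamma_m+2\mathcal E(h)\quad(h\in\mathcal F). \tag{S.5}$$

Let $m\ge1$, and write $D=D(h,f^{(m+1)})$. In the supremum defining $\Gamma_{m+1}$, we may restrict attention to those $h$ for which the expression in braces is nonnegative. Such $h$ satisfy $\mathcal E(h)\le\Gamma_{m+1}+D/2$. The three-point identity
$$U=d(h,f^{(m+1)})+d(f^{(m+1)},f^{(m)})-d(h,f^{(m)})$$
and (S.5) then give $P|U|\le2D+4\Gamma_m+4\Gamma_{m+1}$. Since $|U|\le2$, (S.4) yields
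$$\begin{aligned}
(P-\bar P)U&\le2\kappa^2+4\kappa\sqrt{D+2\Gamma_m+2\Gamma_{m+1}}\\
&\le26\kappa^2+\tfrac12D+\tfrac12\Gamma_{m+1}+6\kappa\sqrt{\Gamma_m}.
\end{aligned}$$
Insert this in (S.3) and take the supremum over $h$ to obtain
$$\Gamma_{m+1}\le2S+52\kappa^2+12\kappa\sqrt{\Gamma_m}.$$
For $m=0$, the same inequality follows directly from (S.3) and (S.4), because $|U|\le1$. By (S.1) and $\epsilon^2\le\epsilon_F\epsilon_G$, we get $\Gamma_k\le K\{\Omega_n(1)+B_k\}$.

Finally, $\mathcal F$ is convex and
$$L_f-L_{f_0}=\int_0^1\psi_{f_0+s(f-f_0)}\,(f-f_0)\,ds. \tag{S.6}$$
Hence $|\widehat R(f)-\widehat R(f_0)-\mathcal E(f)|\le S$ on $\mathcal F$, and Step 2 of the algorithm gives $\mathcal E(\widehat f_k)\le\Gamma_k+2S$. ∎

**Proof of Theorem 2.** Now put $S=r+\Omega_n(r)/r+\epsilon_F\epsilon_G$. Shrinking $f$ toward $f_0$ within $\mathcal F$ shows that the sampling error for $\psi_{f'}(f-f_0)$ is at most
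$$\Omega_n(r)\max(1,\|f-f_0\|_2/r)\le S(S+\|f-f_0\|_2).$$
By Proposition 1(a) and Hölder's inequality, its bias under $\mathsf A$ is at most $KS\|f-f_0\|_2$.

Set $e_0=1$ and $e_m=\mathcal E(f^{(m)})^{1/2}$ for $m\ge1$, so that $\|f^{(m)}-f_0\|_2\le Ke_m$. Take $h=f_0$ in (S.3). Then $\mathrm{err}\le KS(S+e_{m+1})$.

By Proposition 1(b), the function $x\mapsto|F_{\mathsf W}-F_0|_{\rm TV}$ has $L_4$-norm at most $K\epsilon$. For $m\ge1$, Hölder's inequality gives
$$|(P-\bar P)U|\le K\epsilon\,\|f^{(m+1)}-f^{(m)}\|_4\,e_{m+1}\le K\epsilon\sqrt{e_m+e_{m+1}}\;e_{m+1},$$
where we used $\|u\|_4^2\le\|u\|_2$ for $|u|\le1$. The final bound also holds for $m=0$, since then $|U|\le|f^{(1)}-f_0|$. Thus
$$e_{m+1}^2\le KS^2+Ke_{m+1}\big(S+\epsilon\sqrt{e_m}+\epsilon\sqrt{e_{m+1}}\big).$$
Because $\epsilon^2\le S$, this implies $e_{m+1}\le KS+K\epsilon\sqrt{e_m}$. By (S.1), $e_k\le K(S+B_k)$.

By (S.6), for all $f\in\mathcal F$,
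$$|\widehat R(f)-\widehat R(f_0)-\mathcal E(f)|\le KS\{S+\mathcal E(f)^{1/2}\}. \tag{S.7}$$
Since $\widehat R(\widehat f_k)\le\widehat R(f^{(k)})$, it follows that $\mathcal E(\widehat f_k)^{1/2}\le K(S+e_k)$. ∎

### S4. Proof of Theorem 3

The upper bounds in (a) and (b) follow from Theorems 1 and 2 and Lemma 1(a), with $r=\sqrt\omega$. In (c), minimizing $\widehat R$ is a convex fit by Proposition 2, and (S.7) gives the upper bound.

For the lower bounds, set $q=1$ in (a) and $q=2$ in (b) and (c). Let $X$ be uniform on $[0,1]$. It suffices to obtain each term separately. Sections S4.1–S4.4 treat the term involving $k$ in (a) and (b), and Section S4.5 treats the other two terms.

#### S4.1. A direction that convex losses do not reward

Choose $t_1,t_2$ and $0<a_-<a_+<1$ such that
$$J_2<(1-g)J_1,\qquad J_i=\psi(t_i,a_+)-\psi(t_i,a_-).$$
In (b), this is possible because (3.2) fails. In (a), take $t_1=1/3$, $t_2=1$, $a_-=(1/3-\eta)/2$, and $a_+=2/3$. Then $J_1=2$, $J_2=0$, and both functions $\psi(t_i,\cdot)$ are constant near $a_-$ and near $a_+$.

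Write $a_\pm=a_0\pm b$. Fix $s\in(0,1)$ so small that
$$c_*:=(1-s)(1-g)(J_1-J_2)/g-J_2>0.$$
For small $|\theta|$, consider the law with $C\in\{0,1\}$, $T\in\{t_1,t_2\}$, and
$$\Pr(C=1)=g_\theta=(1-\theta)g+\theta,\qquad \Pr(T=t_2)=s_\theta=\frac{(1-\theta)gs+\theta}{g_\theta}.$$
The working models are those with $\theta=0$, at every $x$. There are constants $\delta_*\in(0,1]$ and $K_1\ge1$ such that, for $|\theta|\le\delta_*$, these laws are well defined and both Hellinger errors are at most $K_1|\theta|$.

The observed outcome $o$ is either censored, $t_1$, or $t_2$. Its probability is $(1-\theta)p(o)+\theta\,\mathbb I(o=t_2)$, where $p$ is its law at $\theta=0$. Let $\sigma$ and $Z$ be independent uniform signs. For $0<\delta\le\delta_*$, put $\theta=\delta\sigma$ and $\xi=\sigma+\delta$. Bayes' formula gives
$$E(\xi\mid o)=\delta\,\mathbb I(o=t_2)/p(t_2)\ge0. \tag{S.8}$$
Thus, given the outcome, moving a prediction from $a_0+Zb$ to $a_0+Z(b+h\xi)$, with $h>0$, cannot lower the mean of a convex loss chosen without knowing the signs. We now show that it lowers the true risk.

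Let $\ell_\theta(a)=(1-s_\theta)L(t_1,a)+s_\theta L(t_2,a)$, and put
$$J(\theta)=\ell'_\theta(a_+)-\ell'_\theta(a_-)=J_2+(1-s_\theta)(J_1-J_2).$$
The derivative of $s_\theta$ at zero is $(1-s)/g$, so $J(0)+J'(0)=-c_*$. Hence
$$E\{Z\xi\,\ell'_\theta(a_0+Zb)\}=\tfrac12E\{\xi J(\delta\sigma)\}=-\tfrac12c_*\delta+O(\delta^2).$$

Take $h=h_*\delta^{q-1}$, where $h_*>0$ is so small that $[a_--2h_*,a_++2h_*]\subset[0,1]$. Replacing $b$ by $b+h\xi$ leaves the last expectation unchanged in (a), for small $h_*$. In (b), it changes it by at most $4\beta h_*\delta$. After decreasing $h_*$ and $\delta_*$, we obtain a constant $\gamma\in(0,1/16]$ such that
$$E\big[hZ\xi\,\ell'_\theta\{a_0+Z(b+h\xi)\}\big]\le-3\gamma\delta^q\qquad(0<\delta\le\delta_*). \tag{S.9}$$

#### S4.2. A layered instance

We may assume that $\epsilon>0$ and $\epsilon^{q2^{1-k}}\le\gamma\delta_*^q/2$. Otherwise, $\epsilon^{2-2^{1-k}}\le K\epsilon_F\epsilon_G$, and Section S4.5 suffices. Define
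$$\delta_j^q=\frac2\gamma\lambda^{2^{k-j}}\quad(j\le k),\qquad p_1=\frac12,\qquad p_{j+1}=\gamma p_j\delta_j^q\quad(j<k).$$
The numbers $u_j=p_j\delta_j^{2q}$ satisfy $u_{j+1}=2u_j$ and $u_k=2^k\gamma^{-2}\lambda^{2^k}$. Choose $\lambda>0$ so that $2u_k=(\epsilon/K_1)^{2q}$. Then $\lambda\le\epsilon^{q2^{1-k}}$. Consequently, $\delta_j\le\delta_*$, $p_{j+1}\le p_j/16$, and
$$\sum_{j=1}^kp_j(K_1\delta_j)^{2q}\le\epsilon^{2q},\qquad p_k\delta_k^q=\frac{\gamma u_k}{2\lambda}\ge c\,\epsilon^{q(2-2^{1-k})}. \tag{S.10}$$

Take disjoint intervals $I_1,\ldots,I_k\subset[0,1]$ of lengths $p_1,\ldots,p_k$. Divide each into $M$ equal cells, and assign independent uniform signs $\sigma$ and $Z$ to every cell. We will let $M\to\infty$ with everything else fixed.

On $I_j$, let the data follow the law with $\theta=\delta_j\sigma$, and put $\xi=\sigma+\delta_j$ and $h_j=h_*\delta_j^{q-1}$. Elsewhere, let $\theta=0$. By (S.10), condition (E$_q$) holds for every choice of the signs.

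For $l=1,\ldots,k+1$, define
$$v_l=a_0+Z\{b\,\mathbb I(l\ge j)+h_j\xi\,\mathbb I(l>j)\}\quad\text{on }I_j,$$
and $v_l=a_0$ elsewhere. Thus $v_{j+1}$ improves on $v_j$ in $I_j$, at the cost of introducing new signs $Z$ in the smaller interval $I_{j+1}$.

Set
$$n_j=8^{2-j}n,\qquad x_j=\sqrt{2n_j\log(48k^2Q)},\qquad \rho_l=3\sum_{j=l}^kx_j,$$
with $\rho_{k+1}=0$. Let $\Sigma_j$ be the probability vectors supported on $\{1,\ldots,j\}$, and write $v_\alpha=\sum_l\alpha_lv_l$ and $\rho_\alpha=\sum_l\alpha_l\rho_l$. Let $\mathcal F_j$ consist of the functions $f:[0,1]\to[0,1]$ that, for some $\alpha\in\Sigma_j$, equal $v_\alpha$ outside a finite set and satisfy
$$\sum_x|f(x)-v_\alpha(x)|\le\rho_\alpha.$$
These classes are nested and satisfy (C3). Take $\mathcal F=\mathcal F_{k+1}$. The sample covariates are almost surely distinct, so for a sufficiently large universal $K_0$,
$$\mathfrak R_n(\mathcal F)\le\sqrt{2\log(2k+2)/n}+\rho_1/n\le K_0\sqrt{\log(kQ)/n}\le\omega.$$

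For each $j$, fix a rule that selects a minimizer over $\mathcal F_j$ using only the query, the sample covariates, and $v_1,\ldots,v_j$. The solver applies this rule for the smallest $j$ at which the overall minimum is attained.

#### S4.3. Each round reveals at most one layer

Fix a $(k,Q)$-procedure. Its *restricted run* is obtained by answering the queries of round $j$ with the same solver, but with $\mathcal F_j$ in place of $\mathcal F$.

Let $\mathcal H_j$ be generated by the data, the auxiliary randomization, the signs $Z$ on $I_1,\ldots,I_j$, and the signs $\sigma$ on $I_1,\ldots,I_{j-1}$. In the restricted run, the queries of round $j$ are $\mathcal H_{j-1}$-measurable and their answers are $\mathcal H_j$-measurable.

**Lemma 2.** *With probability at least $7/8-o(1)$ as $M\to\infty$, the actual and restricted runs coincide.*

**Proof.** Let $N_j$ count the sample points in $I_j\cup\cdots\cup I_k$. Then $EN_j\le16^{1-j}n$. We always have $N_j\le n_j$ for $j\le2$, and Markov's inequality gives $\Pr(N_j>n_j)\le2^{-j-2}$ for $j\ge3$. Thus, outside an event of probability $1/16+o(1)$, all $N_j\le n_j$ and no cell contains two sample points. Condition on such covariates.

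By induction over rounds, it suffices to show that every query in round $j$ of the restricted run has the same minimum over $\mathcal F_j$ as over $\mathcal F$. Fix one such query $(\phi_i)$.

*Step 1: Reduction to a linear inequality.* For $\tau\ge0$, define
$$\phi_i^\tau(v)=\min_{a\in[0,1]}\{\phi_i(a)+\tau|a-v|\},\qquad \Psi(\alpha)=\sum_i\phi_i^\tau\{v_\alpha(X_i)\}-\tau\rho_\alpha.$$
Each $\phi_i^\tau$ is convex and $\tau$-Lipschitz. Since $\rho_1>0$, Slater's condition provides a multiplier $\tau$ for which the minimum over $\mathcal F_j$ equals $\min_{\Sigma_j}\Psi$. By weak duality, the minimum over $\mathcal F$ is at least $\min_{\Sigma_{k+1}}\Psi$. If $\tau=0$, then $\Psi$ is constant and we are done.

Suppose that $\tau>0$, and let $\widehat\alpha$ minimize $\Psi$ on $\Sigma_j$. There are $z_i\in[-1,1]$ with $\tau z_i\in\partial\phi_i^\tau\{v_{\widehat\alpha}(X_i)\}$ such that $\widehat\alpha$ minimizes $\sum_l\alpha_l\Lambda_l$ on $\Sigma_j$, where
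$$\Lambda_l=\sum_iz_iv_l(X_i)-\rho_l.$$
We choose $\tau$, $\widehat\alpha$, and the $z_i$ to be $\mathcal H_j$-measurable. By convexity, $\widehat\alpha$ also minimizes $\Psi$ on $\Sigma_{k+1}$ provided that
$$\Lambda_l\ge\Lambda_j\quad\text{for all }l>j. \tag{S.11}$$

*Step 2: Monotonicity of the slopes.* Let $\phi_i'(a_0)$ denote the right derivative, and let $\bar z_i$ be the projection of $\phi_i'(a_0)/\tau$ onto $[-1,1]$. Then $\tau\bar z_i\in\partial\phi_i^\tau(a_0)$. Indeed, if $\phi_i^*$ is the convex conjugate, this subdifferential consists of the maximizers of $y\mapsto ya_0-\phi_i^*(y)$ on $[-\tau,\tau]$. That function is concave, and $\phi_i'(a_0)$ maximizes it on $\mathbb R$.

Write $Z_i=Z(X_i)$ and $\xi_i=\xi(X_i)$. For $X_i\in I_j$, we have $v_{\widehat\alpha}(X_i)=a_0+Z_ib\widehat\alpha_j$. If $\widehat\alpha_j>0$, monotonicity of subgradients gives
$$Z_iz_i\ge Z_i\bar z_i\qquad(X_i\in I_j). \tag{S.12}$$
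If $\widehat\alpha_j=0$, replace $z_i$ by $\bar z_i$ wherever (S.12) fails. These are still subgradients. The replacement changes all $\Lambda_l$ with $l<j$ by a common amount, and $\Lambda_j$ by at least that amount, so $\widehat\alpha$ remains optimal. We may therefore assume (S.12) in both cases.

*Step 3: Concentration.* Let $\bar\xi_i$ be the conditional mean of $\xi_i$ given the data, which is nonnegative by (S.8). For $l>j$, the difference $v_l-v_j$ vanishes outside $I_j\cup\cdots\cup I_k$, and equals $h_jZ\xi$ on $I_j$. By (S.12),
$$\Lambda_l-\Lambda_j\ge3x_j+S_1+S_2+S_3,$$
where
$$S_1=\sum_{X_i\in I_{j+1}\cup\cdots\cup I_k}z_i(v_l-v_j)(X_i),\qquad
S_2=\sum_{X_i\in I_j}z_iZ_ih_j(\xi_i-\bar\xi_i),\qquad
S_3=\sum_{X_i\in I_j}\bar z_iZ_ih_j\bar\xi_i.$$

We use Hoeffding's (1963) maximal inequality. For at most $N$ independent centered variables bounded by one, it bounds the probability that some partial sum is below $-x$ by $\exp\{-x^2/(2N)\}$. Given $\mathcal H_j$, it applies to $S_1$, whose terms contain independent unused signs $Z_i$, and to $S_2$.

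In $S_3$, the multiplier $\tau$ may depend on the signs. To remove this dependence, order the indices by decreasing $|\phi_i'(a_0)|$, which is an $\mathcal H_{j-1}$-measurable order. For every $\tau$, the weights $|\bar z_i|$ lie in $[0,1]$ and are nonincreasing in this order. Summation by parts expresses $S_3$ as a convex combination of zero and the partial sums of
$$\operatorname{sign}\{\phi_i'(a_0)\}\,Z_ih_j\bar\xi_i.$$
Given $\mathcal H_{j-1}$, these terms are independent, centered, and bounded by one.

Each of $S_1,S_2,S_3$ is therefore below $-x_j$ with probability at most $1/(48k^2Q)$. There are at most $kQ$ queries and $k$ values of $l$. Hence (S.11) holds throughout, except with probability at most $1/16$. ∎

#### S4.4. The error left after $k$ rounds

Let $A_j=\sum_{l\ge j}\alpha_l$, so that $A_1=1$ and $v_\alpha=a_0+Z(bA_j+h_j\xi A_{j+1})$ on $I_j$. At $v_{k+1}$, the derivative of $R(v_\alpha)$ with respect to $A_{j+1}$ is
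$$\int_{I_j}h_jZ\xi\,\ell'_\theta(v_{k+1})\,dx+\int_{I_{j+1}}bZ\,\ell'_\theta(v_{k+1})\,dx,$$
where $I_{k+1}=\emptyset$.

By (S.9) and the law of large numbers over cells, the first integral is at most $-2\gamma p_j\delta_j^q$ for all $j$, with probability tending to one. The second is at most the length of $I_{j+1}$, and hence at most $\gamma p_j\delta_j^q$. On this event, convexity gives
$$R(v_\alpha)-R(v_{k+1})\ge\gamma\sum_{j=1}^k(1-A_{j+1})\,p_j\delta_j^q.$$
Changes at finitely many points do not affect the risk. Thus $f_0=v_{k+1}$ almost everywhere, and every $f\in\mathcal F_k$ has $\mathcal E(f)\ge\gamma p_k\delta_k^q$.

In (a), Lemma 2 places the output of a proper procedure in $\mathcal F_k$. For large $M$, its excess risk is therefore at least $\gamma p_k\delta_k$ with probability at least $1/2$.

In (b), the output $\widetilde f$ of the restricted run is $\mathcal H_k$-measurable. Given $\mathcal H_k$, the signs $\sigma$ on the at least $M-n$ unsampled cells of $I_k$ are independent and uniform. On each such cell, the two possible values of $v_{k+1}$ differ by $2h_k$. The mean squared error of $\widetilde f$ on that cell is thus at least $h_k^2$ with probability at least $1/2$, independently across cells. Consequently, with probability tending to one,
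$$\|\widetilde f-v_{k+1}\|_2^2\ge p_kh_k^2/4=h_*^2\,p_k\delta_k^2/4.$$
By Lemma 2, the actual output satisfies this bound with $f_0$ in place of $v_{k+1}$, with probability at least $1/2$ for large $M$.

The supremum over instances dominates the average over signs. By (S.10), we conclude that $\mathfrak M_q\ge c\,\epsilon^{2-2^{1-k}}$ in (a) and (b).

#### S4.5. The product and sampling terms

Choose $t_1,t_2$ and $a_1\in(0,1)$ with $\psi(t_1,a_1)\ne\psi(t_2,a_1)$. In (a), keep the earlier $t_1,t_2$ and take $a_1=2/3$. Use two-point working models as above, now with $s=1/2$.

*The product term.* Assume that $\epsilon_F\epsilon_G>0$. Divide $[0,1/2)$ into $M$ equal cells with independent uniform signs $\sigma$. For $\delta=c\epsilon_G$ and $\delta'=c\epsilon_F$, consider two priors under which, on these cells,
$$\Pr(C=1\mid x)=g+\delta\sigma,\qquad \Pr(T=t_2\mid x)=\frac12\pm\frac{\delta'\sigma}{g+\delta\sigma}.$$
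Elsewhere, let the working models be correct. Condition (E$_q$) holds for small $c$.

After averaging over $\sigma$, one observation has the working law under either prior. The two laws of the sample thus differ by $o(1)$ in total variation, because repeated cells have vanishing probability. However, the mean of $\Pr(T=t_2\mid x)$ over $\sigma$ is $1/2\mp\delta\delta'/(g^2-\delta^2)$.

Let $\mathcal F=\{f_\alpha:|\alpha|\le\alpha_*\}$ for a small constant $\alpha_*$, where $f_\alpha=a_1+\alpha$ on $[0,1/2)$ and $f_\alpha=a_1-\alpha$ elsewhere. Its complexity is at most $2n^{-1/2}\le\omega$. Use the same solver under both priors. With probability tending to one, the derivative of $R(f_\alpha)$ at zero has magnitude at least $c\epsilon_F\epsilon_G$, with opposite signs under the two priors.

In (a), the risk is linear in $\alpha$, so the two excess risks of any $f_\alpha$ sum to at least $c\epsilon_F\epsilon_G$. Under (C4), the derivative is $\beta$-Lipschitz, so the two minimizers lie on opposite sides of zero, each at distance at least $c\epsilon_F\epsilon_G$. The output has asymptotically the same law under both priors. Hence $\mathfrak M_q\ge c\epsilon_F\epsilon_G$.

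*The sampling term.* Let the working models be correct, with conditional risk $\ell$. Let $a^*$ minimize $\ell$, and fix $a'$ with $\ell(a')>\ell(a^*)$. Let $\mathcal F^0$ consist of the $[0,1]$-valued functions that equal $a'$ outside a finite set and satisfy $\sum_x|f(x)-a'|\le n\omega/2$. Let $v$ equal $a^*$ on $[0,\omega/8]$ and $a'$ elsewhere, and let $\mathcal F^1$ be the convex hull of $\mathcal F^0\cup\{v\}$. Both classes have complexity at most $\omega/2+2n^{-1/2}\le\omega$.

With probability at least $3/4$, at most $n\omega/2$ sample points fall in $[0,\omega/8]$. The two classes then have the same restriction to the sample, and we let their solvers give the same answers from $\mathcal F^0$. Their risk minimizers, $a'$ and $v$, differ by $c\omega$ in risk and by $c\sqrt\omega$ in $L_2$-norm. Thus $\mathfrak M_1\ge c\omega$ in (a), and $\mathfrak M_2\ge c\sqrt\omega$ in (b) and (c). ∎
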